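# Timer-Independent Stabilization and Hybrid $L_\infty\times\ell_\infty$ Control of Linear Impulsive and Switched Positive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex state-feedback conditions for positive impulsive systems under dwell-time constraints produce gains that depend on the time elapsed since the last impulse. Briat left open the design of controllers that do not use this timer. We solve this problem for plants with constant matrices and no direct feedthrough of the control, under constant, range and minimum dwell-time.

If any causal controller, possibly nonlinear and dependent on the timer and on the whole past, keeps the state nonnegative and makes it decay uniformly exponentially, then so does a linear dynamic controller with constant flow and reset matrices. The supremal decay rate is unchanged. Such a controller exists if and only if one member of an explicit family of linear programs is feasible. The same family gives the exact infimum of the hybrid $L_\infty\times\ell_\infty$-gain over these controllers. They match the performance of continuous timer-dependent gains when no disturbance enters the flow, and an example shows that this restriction is needed.

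These results place no bound on the order of the controller. In contrast, deciding whether a constant gain achieves positivity and stability is strongly NP-hard, even with one input and periodic impulses. With several inputs, hardness persists up to order $n^{1-\epsilon}$, where $n$ is the order of the plant. The existence results extend to switched systems with observed modes, and the stabilization result also extends to plants that are not positive.

## 1 Introduction

For linear time-invariant (LTI) positive systems [1], stabilizing and $L_\infty$-optimal state-feedback gains can be found by linear programming [2, 3, 4]. For impulsive and switched systems under dwell-time constraints, convexity is retained by letting the Lyapunov function depend on a timer, which measures the time since the last event [5, 6]. Briat developed this method for positive systems in [7] and extended it to the hybrid $L_\infty\times\ell_\infty$-gain in [8]. See [9] for positive switched systems and [10, 11] for recent uses of timer-dependent certificates.

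The method has two drawbacks. The gains inherit the dependence on the timer, even when the plant has constant matrices. Moreover, the range and minimum dwell-time conditions are only sufficient, so their infeasibility does not exclude the existence of a controller. In [8], the dependence on the dwell-time is removed from the gain that acts at the impulses. Removing the timer from the continuous-time part is stated there as an open problem.

Our objective is to determine what can be done without a timer. We consider plants with constant matrices, measured state, no control feedthrough, and dwell-times bounded away from zero. A *timer-independent controller* is a finite-dimensional LTI system whose state is reset by a constant linear map at each impulse. We obtain three results.

1. **Stabilization does not need a timer** (Theorem 3.1). Timer-independent controllers stabilize, with nonnegative plant state, every plant that can be so stabilized, uniformly exponentially, by a causal controller of any kind. This yields necessary and sufficient linear programming conditions for stabilizability under dwell-time constraints.
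2. **Optimal timer-independent design is convex when the order is free** (Theorem 3.2). The infimum of the hybrid gain equals the infimum of the values of explicit linear programs.
3. **Static and low-order design is NP-hard** (Theorem 4.1). Unless P = NP, no exact polynomial-time test for constant gains exists, even under constant dwell-time.

The construction runs an Euler discretization of the plant on a Poisson clock. Averaging over that clock returns the continuous-time plant exactly, and it turns a discrete controller with a step counter into an LTI system. The main difficulty is to prove that nothing is lost. Trajectories of positive systems may evolve on the boundary of the orthant, where an arbitrarily small discretization error destroys positivity. Lemma 2.4 overcomes this without any irreducibility, controllability or strict feasibility assumption.

Several ingredients are known. Poisson averaging is Jensen's uniformization [12], and Erlang chains are a classical substitute for deterministic horizons [13]. Generating an input profile from a sampled state is the idea of generalized holds [14], and optimizing over closed-loop responses is that of system level synthesis [15]. Controller resets were used for switched systems in [16], and finite words of past events in [17].

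The closest result to Theorem 3.1 that we know of is due to Blanchini, Miani and Mesquine [18], who realize polyhedral control Lyapunov functions by linear dynamic compensators. Conversely, [19] shows that memory is unnecessary when nonlinear feedback is allowed. Both concern arbitrary switching, where there is no timer to remove, and neither constrains the sign of the state. Dynamics is known not to help LTI positive plants when internal positivity is imposed in the given coordinates [20]. Our closed loops are internally positive only after a change of coordinates, and dynamics then does help (Example 3.5). Finally, NP-hardness is known for state feedback with bounded gains [21] and for static output feedback [22, 23]. Theorem 4.1 concerns full state feedback of a positive plant, which is a linear program in the absence of impulses.

**Outline.** Section 2 introduces the linear programs and proves the two general results on which the paper rests. Section 3 applies them to stabilization and performance. Section 4 treats static and low-order controllers. Section 5 covers non-positive and switched systems.

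**Notations.** Inequalities and absolute values are entrywise, and $\|\cdot\|$ is the $\infty$-norm. We write $\mathbf 1$ for a vector of ones, $\mathbf 1_F$ for the indicator vector of an index set $F$, and $e_i$ for a coordinate vector. A matrix is Metzler if it is nonnegative off the diagonal. The spectral radius is $\rho(\cdot)$, and $\pi_i(s)=e^{-s}s^i/i!$ are the Poisson weights.

## 2 General results on timer-independent controllers

### 2.1 Preliminaries

We consider the impulsive system

$$
\begin{aligned}
\dot x(t)&=Ax(t)+B_cu_c(t)+E_cw_c(t), & z_c(t)&=C_cx(t)+F_cw_c(t),\\
x(t_k^+)&=Jx(t_k)+B_du_d(k)+E_dw_d(k), & z_d(k)&=C_dx(t_k)+F_dw_d(k),
\end{aligned}\tag{1}
$$

with left-continuous state $x(t)\in\mathbb R^n$. Except in Corollary 5.1, $A$ is Metzler and $J,E_c,E_d,C_c,C_d,F_c,F_d$ are nonnegative. The matrices $B_c,B_d$ are arbitrary. Plants that can be brought to this form by constant gains are therefore covered as well.

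Fix $0<T_{\min}\le T_{\max}\le\infty$ with $T_{\min}$ finite, and set $t_0=0$. An impulse sequence $\{t_k\}_{k\ge1}$ is *admissible* if $0<t_1\le T_{\max}$ and $t_{k+1}-t_k\in[T_{\min},T_{\max}]$ for $k\ge1$. It is *synchronized* if, in addition, $t_1\ge T_{\min}$. Constant dwell-time corresponds to $T_{\min}=T_{\max}$. Minimum dwell-time corresponds to $T_{\max}=\infty$, in which case this endpoint is excluded from all intervals.

A *timer-independent controller* of order $\dim x_K$ is a system with constant matrices of the form

$$
\begin{aligned}
\dot x_K&=A_Kx_K+B_Kx, & u_c&=C_Kx_K+K_cx,\\
x_K(t_k^+)&=J_Kx_K(t_k)+G_Kx(t_k)+H_Kx(t_k^+), & u_d(k)&=L_Kx_K(t_k)+K_dx(t_k).
\end{aligned}\tag{2}
$$

It detects the impulses and reads the state just before and just after them.

**Definition 2.1.** The controller (2) is

(a) *positive* if $x(t)\ge0$ for all $t$ and all admissible sequences whenever $x_K(0)=0$, $x(0)\ge0$, and $E_cw_c,E_dw_d$ are replaced by arbitrary nonnegative signals;

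(b) *stabilizing with rate $\alpha>0$* if there is an $M$ such that the undisturbed closed loop satisfies $\|(x,x_K)(t)\|\le Me^{-\alpha t}\|(x,x_K)(0)\|$ for all admissible sequences.

Its *hybrid gain* is the supremum of $\max\{\|z_c\|_{L_\infty},\|z_d\|_{\ell_\infty}\}$ over all admissible sequences and all inputs with $\|w_c\|_{L_\infty},\|w_d\|_{\ell_\infty}\le1$, from zero initial conditions.

For order zero, (a) is the usual requirement that $A+B_cK_c$ be Metzler and $J+B_dK_d$ be nonnegative.

General controllers will be described by the trajectories they generate. A list $\theta=(\theta_1,\dots,\theta_k)$, $k\ge0$, is admissible (synchronized) if $\theta_l=t_l-t_{l-1}$ for some admissible (synchronized) sequence.

**Definition 2.2.** A *free response* is a family of nonnegative $n\times n$ matrices $Z(\theta;\tau)$, indexed by admissible lists $\theta$ and by $\tau\in[0,T_{\max}]$, such that

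$$
\begin{aligned}
Z(\emptyset;0)&=I,\\
\partial_\tau Z(\theta;\tau)&=AZ(\theta;\tau)+B_cW_c(\theta;\tau),\\
Z((\theta,\vartheta);0)&=JZ(\theta;\vartheta)+B_dW_d(\theta,\vartheta)
\end{aligned}\tag{3}
$$

for some matrices $W_d$ and some measurable, locally bounded functions $W_c(\theta;\cdot)$, and

$$
\|Z(\theta;\tau)\|\le Me^{-\alpha(\theta_1+\dots+\theta_k+\tau)}\tag{4}
$$

for some $M,\alpha>0$. A *synchronized response* is defined in the same way on synchronized lists. A response is *continuous* if, for each $k$, it is uniformly continuous on bounded sets of $(\theta,\tau)$.

Given an admissible sequence and $s<t$, write $Z[t,s]=Z(\theta;\tau)$, where $\theta_1,\dots,\theta_k,\tau$ are the lengths of the pieces into which the impulses cut $(s,t)$. For a free response $Z_c$ and a synchronized response $Z_d$, let

$$
\bar x(t)=\int_0^tZ_c[t,s]E_c\mathbf 1\,ds+\sum_{0<t_k<t}Z_d[t,t_k]E_d\mathbf 1.\tag{5}
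$$

We denote by $\Gamma(Z_c,Z_d)$ the supremum of the entries of $C_c\bar x(t)+F_c\mathbf 1$ and $C_d\bar x(t_k)+F_d\mathbf 1$ over all $t$, all $k\ge1$ and all admissible sequences.

### 2.2 A family of linear programs

Fix a step $h>0$ and integers $N\ge1$, $R\ge0$. Let $\mathcal W$ be the finite set of words made of a *root* $c$ or $d$, followed by a binary string with at most $N-1$ zeros and at most $R$ ones. A zero stands for an Euler step and a one for an impulse.

On $\mathbb R^{\mathcal W}$, define $S_0e_v=e_{v0}$ and $S_1e_v=e_{v1}$, with $e_v=0$ for $v\notin\mathcal W$. Put $S=(S_0-I)/h$. Each admissible sequence determines nonnegative *weights* by

$$
\dot\omega=S\omega+e_c,\qquad \omega(t_k^+)=S_1\omega(t_k)+e_d,\qquad\omega(0)=0.\tag{6}
$$

The weights do not depend on the plant.

The program $\mathrm{LP}(h,N,R)$ has as variables a scalar $\varepsilon_0>0$ and matrices $X_v,U_v,V_v$, $v\in\mathcal W$, each with $n$ columns. The root matrices $X_c,X_d$ are diagonal with positive diagonal, and $X_v=0$ for $v\notin\mathcal W$. The constraints are

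$$
\begin{aligned}
X_v&\ge0,\\
P_v&:=AX_v+B_cU_v-(X_{v0}-X_v)/h\ge0,\\
Q_v&:=JX_v+B_dV_v-X_{v1}\ge0
\end{aligned}\tag{7}
$$

for $v\in\mathcal W$, the stability conditions

$$
\begin{aligned}
\textstyle\sum_v\omega_v(t)P_v\mathbf 1+E_c\mathbf 1&\le X_c\mathbf 1-\varepsilon_0\mathbf 1,\\
\textstyle\sum_v\omega_v(t_k)Q_v\mathbf 1+E_d\mathbf 1&\le X_d\mathbf 1-\varepsilon_0\mathbf 1,
\end{aligned}\tag{8}
$$

and the performance conditions

$$
\begin{aligned}
\textstyle C_c\sum_v\omega_v(t)X_v\mathbf 1+F_c\mathbf 1&\le(\gamma-\varepsilon_0)\mathbf 1,\\
\textstyle C_d\sum_v\omega_v(t_k)X_v\mathbf 1+F_d\mathbf 1&\le(\gamma-\varepsilon_0)\mathbf 1.
\end{aligned}\tag{9}
$$

Conditions (8) and (9) are imposed for all $t\ge0$, $k\ge1$ and all admissible sequences. Section 3.3 reduces them to finitely many constraints.

A solution defines a controller with state $x_K=(\eta_v)_{v\ne c}$, where $\eta_v\in\mathbb R^n$. Put $\eta_c=X_c^{-1}(x-\sum_{v\ne c}X_v\eta_v)$ and let

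$$
\begin{aligned}
u_c&=\textstyle\sum_vU_v\eta_v,\qquad u_d(k)=\sum_vV_v\eta_v(t_k),\\
\dot\eta_v&=((S\otimes I)\eta)_v\qquad(v\ne c),\\
\eta_v(t_k^+)&=((S_1\otimes I)\eta(t_k))_v\qquad(v\ne c,d),\\
\eta_d(t_k^+)&=X_d^{-1}\big(x(t_k^+)-\textstyle\sum_vX_{v1}\eta_v(t_k)\big).
\end{aligned}\tag{10}
$$

This controller has the form (2) and order $n(|\mathcal W|-1)$.

**Proposition 2.3.** If (7) and (8) hold, then the controller (10) is positive and stabilizing, and the closed loop is internally positive in the coordinates $\eta$. If (9) also holds, its hybrid gain is less than $\gamma$.

*Proof.* The map $(x,x_K)\mapsto\eta$ is linear and invertible, and $x=\sum_vX_v\eta_v$. We have

$$
\textstyle\sum_vX_v((S\otimes I)\eta)_v=\sum_v(X_{v0}-X_v)\eta_v/h,
$$

and the reset in (10) gives $\eta_c(t_k^+)=0$. Substitution in (1) yields

$$
\begin{aligned}
\dot\eta&=(S\otimes I)\eta+e_c\otimes X_c^{-1}\big(\textstyle\sum_vP_v\eta_v+E_cw_c\big)=:\mathcal A\eta+\mathcal E_cw_c,\\
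\eta^+&=(S_1\otimes I)\eta+e_d\otimes X_d^{-1}\big(\textstyle\sum_vQ_v\eta_v+E_dw_d\big)=:\mathcal J\eta+\mathcal E_dw_d.
\end{aligned}
$$

By (7), $\mathcal A$ is Metzler and $\mathcal J\ge0$, and nonnegative perturbations of the plant enter with nonnegative coefficients. If $x_K(0)=0$ and $x(0)\ge0$, then $\eta(0)\ge0$. This proves the positivity claims.

We now build a max-separable certificate of the kind used in [8]. Let $\psi$ solve $\dot\psi=S\psi+\mathbf 1$, $\psi^+=S_1\psi$, $\psi(0)=\mathbf 1$. The vector $\lambda_v=2^{-\operatorname{length}(v)}$ satisfies $\lambda^TS\le-\lambda^T/(2h)$ and $\lambda^TS_1\le\lambda^T/2$. Hence $\omega$ and $\psi$ are bounded, uniformly over all sequences.

For small $\mu>0$, conditions (8), and (9) if assumed, therefore hold with $\omega+\mu\psi$ in place of $\omega$ and $\varepsilon_0/2$ in place of $\varepsilon_0$. The function $\xi=(\omega+\mu\psi)\otimes\mathbf 1$ then satisfies

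$$
\dot\xi\ge\mathcal A\xi+\mathcal E_c\mathbf 1+\mu\mathbf 1,\qquad\xi^+\ge\mathcal J\xi+\mathcal E_d\mathbf 1,\qquad\xi(0)=\mu\mathbf 1,\qquad\xi\le b\mathbf 1,
$$

where $b$ does not depend on the sequence. Thus $e^{-\mu t/b}\xi(t)$ is a supersolution of the undisturbed closed loop. Comparison gives $\|\eta(t)\|\le(b/\mu)e^{-\mu t/b}\|\eta(0)\|$.

For $\eta(0)=0$ and inputs bounded by one, comparison gives $|\eta|\le\xi$. By (9), the outputs are then bounded by $\gamma-\varepsilon_0/2$. ∎

### 2.3 Discretization with exact positivity

An *Euler trajectory* with step $h$ is a sequence satisfying $x_{i+1}=x_i+h(Ax_i+B_cu_i)$ for some inputs $u_i$.

**Lemma 2.4.** Let $x:[0,L]\to\mathbb R^n_{\ge0}$ solve $\dot x=Ax+B_cu$ with $u$ measurable and bounded, and let $\varepsilon\in(0,1)$. There is a $\delta\in(0,\varepsilon]$ such that, for every sufficiently small $h$, some nonnegative Euler trajectory $(x_i)_{ih\le L}$ with $x_0=x(0)$ has the following properties for all $t\in[0,L]$ with $|t-ih|\le\delta$:

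(a) $\|x_i-x(t)\|\le\varepsilon$;

(b) $x_i\ge(1-\varepsilon)x(t)$, provided that $ih\ge\varepsilon$.

*Proof.* Choose $a>0$ with $A+aI\ge0$, and take $ha\le1/2$. Then $I+hA\ge(1-ha)I\ge0$.

**Step 1: the reachable face.** Let $F_0$ be the support of $x(0)$. Given $F_r$, suppose that some $g_r=A\mathbf 1_{F_r}+B_cv_r$ has a nonnegative and nonzero restriction to the complement of $F_r$. In that case, obtain $F_{r+1}$ by adding to $F_r$ the indices at which $g_r$ is positive. The process stops after at most $n$ steps, at a set $F$ with complement $O$.

The stopping rule with zero input gives $A_{OF}=0$, since $A$ is Metzler. It then shows that the range of $B_O$, the matrix formed by the rows of $B_c$ in $O$, contains no nonzero nonnegative vector. If $O$ is nonempty, Stiemke's theorem of the alternative provides $\lambda>0$ with $\lambda^TB_O=0$. Since $x_O\ge0$,

$$
\tfrac{d}{dt}\lambda^Tx_O=\lambda^TA_{OO}x_O\le\mathrm{const}\cdot\lambda^Tx_O.
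$$

Hence $x_O\equiv0$ and $B_Ou=0$ almost everywhere. We also have $B_Ov_r=0$ for each $r$. All inputs used below lie in $\ker B_O$, so all trajectories below are supported in $F$.

**Step 2: creating a margin.** We claim that for each $s>0$ there is a $\kappa(s)>0$ such that, for small $h$, some nonnegative Euler trajectory $m^s$ starting at $x(0)$ satisfies

$$
m_i^s\ge\kappa(s)\mathbf 1_F\qquad(s\le ih\le L).
$$

Moreover, $m^s$ is bounded independently of $s$ and $h$.

Choose $s'>0$ with $2ns'\le s$ and $4s'(a+\|g_r\|)\le1$ for all $r$, and let $h\le s'$. Suppose that the current state is at least $2\mu\mathbf 1_{F_r}$, with $\mu\in(0,1]$ independent of $h$. This holds initially with $r=0$. Apply the input $\mu v_r$ for $\lceil s'/h\rceil$ steps.

Counting from the beginning of this stage, the difference $y_i$ between the state and $\mu\mathbf 1_{F_r}$ obeys $y_{i+1}=(I+hA)y_i+h\mu g_r$, with $y_0\ge\mu\mathbf 1_{F_r}$. By induction,

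$$
y_i\ge\mu(1-ha)^i\mathbf 1_{F_r}+\mu h\sum_{l<i}(1-ha)^lg_r\ge0.
$$

The last inequality follows on $F_r$ from $ih(a+\|g_r\|)\le1/2$, and elsewhere from the sign of $g_r$. At the end of the stage, the state is at least $\mu$ on $F_r$, and at least $\mu s'(g_r)_l/2$ at each $l\in F_{r+1}\setminus F_r$. The next stage can therefore start with a new $\mu$.

All stages end by time $s$. Afterwards use the zero input, which reduces the margin by a factor no smaller than $e^{-2aL}$. The inputs are bounded by $\max_r\|v_r\|$, and the claim follows.

**Step 3: delayed tracking.** Let $\hat x_i$ be the Euler trajectory from $x(0)$ whose input $\hat u_i$ is the average of $u$ over $[ih,(i+1)h]$. Since $x$ is Lipschitz, $\|\hat x_i-x(ih)\|\le Ch$. Here and below, $C$ is independent of $h$, $\delta$ and $\varepsilon$.

Let $h\le\delta$, $i_0=\lceil\delta/h\rceil$ and $q=(1-ha)^{i_0}$. Let $b_i$ be the Euler trajectory from $x(0)$ with input zero for $i<i_0$ and $q\hat u_{i-i_0}$ for $i\ge i_0$. Then $b_i\ge0$ for $i\le i_0$, and $b_{i_0}\ge qx(0)$. For $i\ge i_0$,

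$$
b_i=q\hat x_{i-i_0}+(I+hA)^{i-i_0}\big(b_{i_0}-qx(0)\big)\ge-Ch\mathbf 1_F.
$$

Both $1-q$ and $\|b_{i_0}-qx(0)\|$ are $O(\delta)$. Hence $|b_i-x(t)|\le C\delta\mathbf 1_F$ for every $i$ and every $t$ with $|t-ih|\le\delta$.

**Step 4: combination.** Set

$$
x_i=(1-2\varepsilon')b_i+\varepsilon'm_i^\delta+\varepsilon'm_i^\varepsilon.
$$

This is an Euler trajectory from $x(0)$, and $\|x_i-b_i\|\le C\varepsilon'$. First choose $\varepsilon'\le\varepsilon/2$ with $C\varepsilon'\le\varepsilon/2$. Next choose $\delta\le\varepsilon$ with $C\delta\le\min\{\varepsilon/2,\varepsilon'\kappa(\varepsilon)\}$, which gives (a) and (b). Finally, $x_i\ge0$ for all $i$ as soon as $Ch\le\varepsilon'\kappa(\delta)$. ∎

### 2.4 From responses to linear programs

**Proposition 2.5.** Suppose that a free response $Z_c$ and a synchronized response $Z_d$ exist. Then (7) and (8) are feasible for some $(h,N,R)$. If the responses are continuous and $\Gamma(Z_c,Z_d)<\gamma$, then (7)–(9) are feasible for some $(h,N,R)$.

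*Proof.* We will choose $\nu\in(0,1]$, $L\ge1$, $\varepsilon$ and $h=L/N$, in this order. Put

$$
R=\lfloor(L+1)/T_{\min}\rfloor+1,\qquad D_r=\operatorname{diag}(E_r\mathbf 1+\nu\mathbf 1)\quad(r=c,d),
$$

and require $2\varepsilon\le\min\{T_{\min},1/R\}$. Constants $C_0$ depend only on the data and the responses, while constants $C_L$ may also depend on $L$. Terms $o(1)$ tend to zero with $h$, uniformly over times and sequences, when the other parameters are fixed.

**Step 1: a finite tree of dwell-times.** Treat each root $r$ separately. If $T_{\max}<L+1$, extend $Z_r(\theta;\cdot)$ to $[0,L+1]$ using the zero input. It remains nonnegative and is bounded by $C_L$.

Start with $\theta=\emptyset$. Apply Lemma 2.4 on $[0,L+1]$ to each column of $Z_r(\theta;\cdot)$. This gives a number $\delta_\theta\le\varepsilon$ and, for small $h$, a matrix Euler trajectory $Z_{\theta,i}\ge0$ with inputs $W_{\theta,i}$.

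If $\theta$ has fewer than $R$ entries, consider the dwell-times not exceeding $L+1$ that are allowed to follow $\theta$ in $Z_r$. Choose a finite $\delta_\theta/2$-net $\Theta_\theta$ of this set, and repeat the procedure for each $(\theta,\vartheta)$ with $\vartheta\in\Theta_\theta$.

Only finitely many lists arise, and they do not depend on $h$. Let $\delta$ be half the smallest $\delta_\theta$ over both roots. Take $h\le\delta$ small enough for all these applications of the lemma.

**Step 2: the variables.** We label words by pairs $(\theta,i)$, starting with $(\emptyset,0)$ at the root. Suppose that $v$ has label $(\theta,i)$.

- The word $v0$ receives the label $(\theta,i+1)$.
- If $\theta$ has fewer than $R$ entries, $ih\ge\varepsilon$, and $|\vartheta-ih|\le\delta_\theta$ for some $\vartheta\in\Theta_\theta$, fix one such $\vartheta$ and label $v1$ by $((\theta,\vartheta),0)$.
- Otherwise, $v1$ and all its extensions are *discarded*.

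All variables of discarded words are zero. Let $v\in\mathcal W$ have root $r$, label $(\theta,i)$, $j$ zeros and $k$ ones. Put $\varphi_v=(1-j/N)(1-\varepsilon)^k$ and

$$
X_v=\varphi_vZ_{\theta,i}D_r,\qquad U_v=\varphi_vW_{\theta,i}D_r,\qquad V_v=(1-\varepsilon)\varphi_vW_d(\theta,\vartheta)D_r.
$$

Here $W_d$ is the jump input of $Z_r$, and we set $V_v=0$ instead if $v1$ is discarded. The root matrices are $X_r=D_r$. The Euler recursion and (3) give

$$
\begin{aligned}
P_v&=L^{-1}(1-\varepsilon)^kZ_{\theta,i+1}D_r,\\
Q_v&=\begin{cases}\varphi_vJ\big[Z_{\theta,i}-(1-\varepsilon)Z_r(\theta;\vartheta)\big]D_r&\text{if }v1\text{ is labelled},\\ \varphi_vJZ_{\theta,i}D_r&\text{if }v1\text{ is discarded}.\end{cases}
\end{aligned}\tag{11}
$$

The formula for $P_v$ also holds when $j=N-1$, because the factor $1-(j+1)/N$ then vanishes. By Lemma 2.4, the constraints (7) hold. All the matrices $X_v,P_v,Q_v$ are bounded by $C_L$, and $\|Q_v\|\le C_L\varepsilon$ when $v1$ is labelled.

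**Step 3: the weights as probabilities.** Fix an admissible sequence and a time $t$. Each non-impulse time $s\in(0,t)$ is a *source* with root $c$, and each impulse time $s<t$ is a source with root $d$. Let $\mathsf m$ be Lebesgue measure on the former and counting measure on the latter.

For a source $s$, let $\Delta_1,\dots,\Delta_{k+1}$ be the lengths of the pieces into which the impulses cut $(s,t)$. Define the random word

$$
v(s)=r\,0^{n_1}1\,0^{n_2}1\cdots1\,0^{n_{k+1}},
$$

where the $n_l$ are independent Poisson variables with means $\Delta_l/h$. Since $e^{S\Delta}=\sum_i\pi_i(\Delta/h)S_0^i$, variation of constants in (6) gives

$$
\sum_v\omega_v(t)f_v=\int\mathbb E\,f_{v(s)}\,d\mathsf m(s)\tag{12}
$$

for any $f$ that vanishes outside $\mathcal W$.

For a source of age $a=t-s$, the probability that $v(s)\in\mathcal W$ is at most $p_h(a)=\mathbb P(h\,\mathrm{Poisson}(a/h)<L)$. This function is nonincreasing in $a$ and tends to zero with $h$ when $a>L$. The exponential Markov inequality gives $p_h(a)\le e^{L-a/2}$ for $h\le1$. As the impulses are $T_{\min}$-separated, dominated convergence shows that the sources of age greater than $L+1$ carry total weight $o(1)$.

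The remaining sources, which we call *recent*, have measure at most $L+1+R$. For each of them, Chebyshev's inequality shows that the event

$$
G=\{|n_lh-\Delta_l|\le\delta\text{ for all }l\}
$$

fails with probability at most $h(L+1)/\delta^2$. Up to $o(1)$, we may therefore restrict (12) to recent sources and to $G$.

**Step 4: the estimates.** Consider a recent source, on the event $G$, and suppose that $v(s)\in\mathcal W$ has label $(\theta,i)$. Then $|\theta_l-\Delta_l|\le2\varepsilon$ for $l\le k$. By Lemma 2.4(a), both $Z_{\theta,i}$ and $Z_{\theta,i+1}$ are entrywise within $\varepsilon$ of $Z_r(\theta;\Delta_{k+1})$. By (4) and $2\varepsilon R\le1$, the latter matrix is bounded by $C_0e^{-\alpha(t-s)}$. Hence (11) gives

$$
\textstyle\sum_v\omega_v(t)P_v\mathbf 1\le\big(C_0/L+C_L\varepsilon+o(1)\big)\mathbf 1.\tag{13}
$$

Now let $t$ be an impulse time, and consider a recent source with $\Delta_1\ge2\varepsilon$. Then $k+1\le R$, and every $\Delta_l$ is an allowed dwell-time in $[2\varepsilon,L+1]$. On $G$, each $n_lh$ is at least $\varepsilon$ and lies within $\delta_\theta$ of the relevant net $\Theta_\theta$. Thus $v(s)1$ is labelled whenever $v(s)\in\mathcal W$. The recent sources with $\Delta_1<2\varepsilon$ all have root $c$, and their measure is at most $2\varepsilon R$. Consequently, at every impulse time,

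$$
\textstyle\sum_v\omega_v(t)Q_v\mathbf 1\le\big(C_L\varepsilon+o(1)\big)\mathbf 1.\tag{14}
$$

Since $X_r\mathbf 1-E_r\mathbf 1=\nu\mathbf 1$, the estimates (13) and (14) imply (8) once $L$ is large, then $\varepsilon$ is small, and then $h$ is small. Continuity has not been used so far.

If the responses are continuous, $Z_r(\theta;\Delta_{k+1})$ differs from $Z_r[t,s]$ by at most a quantity $\varpi_L(\varepsilon)$ that tends to zero with $\varepsilon$. Using $0\le\varphi_v\le1$, and the fact that discarded words contribute zero, we obtain

$$
\textstyle\sum_v\omega_v(t)X_v\mathbf 1\le\bar x(t)+\big(C_0\nu+C_L(\varepsilon+\varpi_L(\varepsilon))+o(1)\big)\mathbf 1.
$$

If $\nu$ is first chosen small relative to $\gamma-\Gamma(Z_c,Z_d)$, the same order of choices also gives (9). ∎

## 3 Stabilization and hybrid $L_\infty\times\ell_\infty$-performance under dwell-time constraints

### 3.1 Stabilization

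A *causal controller* is any rule that produces the inputs from the present and past states and impulse times, with $u_c$ measurable and locally bounded. It may be nonlinear or discontinuous, and it may use clocks and infinite memory.

**Theorem 3.1.** Consider (1) without disturbances, and let $\beta\ge0$. The following statements are equivalent:

(a) There are a causal controller and constants $M>0$, $\alpha>\beta$ such that $x(t)\ge0$ and $\|x(t)\|\le Me^{-\alpha t}$ for every synchronized sequence and every $x(0)\in\{e_1,\dots,e_n\}$.

(b) There is a positive timer-independent controller that is stabilizing with a rate greater than $\beta$.

(c) For some $(h,N,R)$, conditions (7) and (8) are feasible with $E_c=0$, $E_d=0$ and $A+\beta I$ in place of $A$.

*Proof.* Statement (b) implies (a), since (2) is causal.

**Proof that (a) implies (c).** By causality, the state $\tau$ time units after the $k$-th impulse depends only on $x(0)$, on the first $k$ dwell-times and on $\tau$. Collect the $n$ trajectories in a matrix, and multiply states and inputs by $e^{\beta t}$. The result is a synchronized response $Z_d$ for $A+\beta I$.

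Define $Z_c=Z_d$ on synchronized lists. For a list $(\theta_1,\theta')$ with $\theta_1<T_{\min}$, put

$$
Z_c((\theta_1,\theta');\tau)=Z_d(\theta';\tau)\,J\,Z_d(\emptyset;\theta_1).
$$

This amounts to using no control at the early impulse and then restarting by superposition. It is a free response, so Proposition 2.5 applies.

**Proof that (c) implies (b).** Proposition 2.3 gives a positive stabilizing controller for the shifted plant. Replace $A_K$ by $A_K-\beta I$ and apply the controller to (1). The closed-loop flow matrix is shifted by $-\beta I$, which preserves positivity and adds $\beta$ to the rate. ∎

### 3.2 Performance

**Theorem 3.2.** Consider (1), and let $\gamma>0$. The following statements are equivalent:

(a) There is a positive stabilizing timer-independent controller with hybrid gain less than $\gamma$.

(b) There are a continuous free response $Z_c$ and a continuous synchronized response $Z_d$ with $\Gamma(Z_c,Z_d)<\gamma$.

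(c) The program $\mathrm{LP}(h,N,R)$ is feasible for some $(h,N,R)$.

When they hold, the controller can be chosen so that the closed loop is internally positive after a constant change of coordinates.

*Proof.* Proposition 2.5 shows that (b) implies (c). Proposition 2.3 shows that (c) implies (a) and the final claim.

**Proof that (a) implies (b).** Let $Z_c$ and $Z_d$ be the plant components of the undisturbed closed-loop solutions starting from $(x,x_K)=(I,0)$ and $(I,H_K)$, respectively. They are the responses to perturbations of the state during the flow and at an impulse. They are nonnegative by Definition 2.1(a), and they satisfy (4) by Definition 2.1(b). They are continuous because they are products of matrix exponentials and constant matrices. Finally, (5) is the response to $w_c\equiv\mathbf 1$, $w_d\equiv\mathbf 1$, so $\Gamma(Z_c,Z_d)$ does not exceed the hybrid gain. ∎

Since $\gamma$ enters (9) linearly, the optimal timer-independent gain is the infimum of the values of these programs.

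**Corollary 3.3.** Assume that $E_c=0$. Let $u_c=K_c(\tau)x$ and $u_d=K_d(\vartheta)x$, where the gains are continuous in the timer $\tau$ and in the last dwell-time $\vartheta$. Suppose that $A+B_cK_c(\tau)$ is Metzler and $J+B_dK_d(\vartheta)\ge0$. If, over the synchronized sequences, the closed loop is uniformly exponentially stable with hybrid gain less than $\gamma$, then Theorem 3.2(a) holds.

*Proof.* Extend $K_d$ by $K_d(T_{\min})$ on $(0,T_{\min})$. The closed-loop transition matrix is then a continuous free response $Z_c$. Let $Z_d$ be its restriction to synchronized lists. Since $E_c=0$, the function (5) vanishes up to $t_1$. Shifting the sequence so that $t_1=T_{\min}$ only translates this function in time. Hence $\Gamma(Z_c,Z_d)<\gamma$. ∎

### 3.3 Computational considerations

A word contains at most $R$ ones. By (12), the weights are therefore explicit Lipschitz expressions in the timer and in at most $R$ preceding dwell-times, with limits as these arguments tend to infinity. Gridding the arguments and rounding upwards gives finite sets of vectors that dominate all the weights in (8) and (9) and lie arbitrarily close to them.

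The weights multiply nonnegative vectors in (8) and (9), so it suffices to impose the constraints on these finite sets. Conversely, the margin $\varepsilon_0$ ensures that any solution remains feasible on a sufficiently fine grid. Theorems 3.1 and 3.2 thus also hold with ordinary finite linear programs. We give no a priori bound on their size, and $|\mathcal W|$ grows quickly with $R$.

For $R=0$, the controller consists of two chains and has order $(2N-1)n$. After the first impulse, the weights depend on the timer alone:

$$
\omega_{d0^i}=\pi_i(\tau/h),\qquad\omega_{c0^i}=\int_0^\tau\pi_i(s/h)\,ds.
$$

Before the first impulse, the weights with root $d$ vanish. When $E_c=0$, this simplest level already recovers the range dwell-time test of [8], which is (15) below.

**Proposition 3.4.** Let $T_{\max}<\infty$ and $E_c=0$. Let $K_c,K_d$ be continuous gains with the sign properties of Corollary 3.3, and let $\dot\Phi=(A+B_cK_c(\tau))\Phi$, $\Phi(0)=I$. Suppose that some $\lambda>0$ satisfies

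$$
\begin{aligned}
(J+B_dK_d(\vartheta))\Phi(\vartheta)\lambda+E_d\mathbf 1&<\lambda,\\
C_c\Phi(\tau)\lambda+F_c\mathbf 1&<\gamma\mathbf 1,\\
C_d\Phi(\vartheta)\lambda+F_d\mathbf 1&<\gamma\mathbf 1
\end{aligned}\tag{15}
$$

for $\tau\in[0,T_{\max}]$ and $\vartheta\in[T_{\min},T_{\max}]$. Then $\mathrm{LP}(2T_{\max}/N,N,0)$ is feasible for all large $N$.

*Proof.* Extend the gains continuously by constants. Let $\Phi_0=I$ and $\Phi_{i+1}=(I+hA+hB_cK_c(ih))\Phi_i$. Set

$$
X_{d0^i}=\Phi_i\operatorname{diag}(\lambda),\qquad X_{c0^i}=\nu\Phi_i.
$$

For a word $v$ with $i$ zeros, set $U_v=K_c(ih)X_v$ and $V_v=K_d(ih)X_v$. Then (7) holds for small $h$.

We have $P_v=0$ except at the two last words. There $P_v=O(1/h)$, while the weights are exponentially small in $1/h$. This gives the first condition in (8).

In the other three conditions, the chain with root $c$ contributes $O(\nu)$. By convergence of Euler's method and Chebyshev's inequality, the chain with root $d$ contributes the corresponding term of (15), up to a uniform $o(1)$. Choose $\nu$ small and then $N$ large. ∎

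### 3.4 Examples

**Example 3.5 (Memory can do more than a timer).** Let $n=2$, $A=0$, $B_c=-\mathbf 1$, $J=\mathbf 1\mathbf 1^T$, $B_d=0$ and $T_{\max}<\infty$. The matrix $B_cK$ is Metzler only if $K\le0$. Under any positive static gain, with any dependence on time, a nonnegative state is therefore nondecreasing during the flow, and $\mathbf 1^Tx$ doubles at each impulse. No such gain stabilizes the plant.

Consider instead the first-order controller

$$
\dot x_K=-ax_K,\qquad u_c=ax_K,\qquad x_K(t_k^+)=\mathbf 1^Tx(t_k).
$$

With $y=x-x_K\mathbf 1$, we have $\dot y=0$, $y^+=0$ and $x_K^+=\mathbf 1^Ty+2x_K$. Perturbations of the plant add to $y$. The controller is thus positive, and it is stabilizing whenever $2e^{-aT_{\min}}<1$.

**Example 3.6 (Corollary 3.3 needs $E_c=0$).** Let $T_{\min}=T_{\max}=1$ and

$$
\dot x_1=-u_c+w_c,\quad\dot x_2=u_c,\quad\dot x_3=x_2,\quad x^+=0,\quad z_d=x_1+x_3.
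$$

Take $u_c=k(\tau)x_1$, where $k\ge0$ is continuous, vanishes on $[0,1-2\varepsilon]$ and equals $\varepsilon^{-2}$ on $[1-\varepsilon,1]$. The hybrid gain is at most $e^{-1/\varepsilon}+\varepsilon^2+2\varepsilon$. The timer-dependent infimum is therefore zero.

For a positive timer-independent controller, let $\phi(s)$ be the second component of $Z_c(\emptyset;s)e_1$. The undisturbed flow conserves $x_1+x_2$, so $0\le\phi\le1$. For $w_c\equiv1$ and $t_1=1$,

$$
z_d(1)=\int_0^1\Big(1-\phi(s)+\int_0^s\phi\Big)ds=1-\int_0^1s\,\phi(s)\,ds\ge\frac12.
$$

The constant feedback $u_c=kx_1$ approaches this bound as $k\to\infty$. The timer-independent infimum is exactly $1/2$.

## 4 Static and low-order timer-independent controllers

**Theorem 4.1.** Consider plants (1) with $T_{\min}=T_{\max}=1$, $B_d=0$, and integer entries of magnitude at most $n$.

(a) It is NP-hard to decide whether some constant $K_c$ makes $A+B_cK_c$ Metzler and $\rho(Je^{A+B_cK_c})<1$. This holds even for single-input plants that admit a continuous, positive and stabilizing timer-dependent gain.

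(b) Fix $\epsilon\in(0,1)$. With several inputs, it is NP-hard to distinguish the plants that admit such a constant gain from those that admit no positive stabilizing timer-independent controller of order at most $n^{1-\epsilon}$.

*Proof.* **Construction.** We reduce from 3SAT. Given a formula with $m$ clauses of three literals, number the occurrences of literals by $o=1,\dots,3m$. Let $o^\star$ be the cyclic successor of $o$ in its clause. Put $\ell=400(3m+1)$ and $\Lambda=(3m+1)\ell$.

The states are the vertices of the following directed graph.

- There is one vertex $y_i$ for each variable.
- For each $o$, a path of $o\ell$ vertices starts at a *head* $s_o$. Its last vertex has an edge to the variable of $o$.
- There are two paths $a_1\to\dots\to a_\Lambda$ and $b_1\to\dots\to b_\Lambda$, and two further vertices $a',b'$.
- Each $y_i$ has edges to $b_1$ and $b'$.

Let $\Pi_{pq}=1$ if there is an edge from $q$ to $p$, and $\Pi_{pq}=0$ otherwise. Set

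$$
A=\Lambda(\Pi-I),\qquad B_c=\Lambda(e_{a_1}+e_{a'}-e_{b_1}-e_{b'}).
$$

The windows $I_o=\{l:|l-(\Lambda-o\ell)|<\ell/2\}$ are disjoint subsets of $\{1,\dots,\Lambda\}$. For $l\in I_o$, let $J$ map $e_{b_l}$ to $3e_{s_{o^\star}}$ if the literal $o$ is unnegated, and $e_{a_l}$ to $3e_{s_{o^\star}}$ if it is negated. All other columns of $J$ are zero. The construction has polynomial size, and its entries have magnitude at most $\Lambda\le n$.

**Proof of (a).** Consider a column that does not belong to a variable. Among the rows $a_1,a',b_1,b'$, it has zero off-diagonal entries of $A$ in rows where $B_c$ takes both signs. The Metzler property therefore forces the corresponding entry of $K_c$ to vanish. For the column $y_i$, it says exactly that the entry $k_i$ lies in $[0,1]$. Mass leaving $y_i$ then enters the $a$-path with weight $k_i$ and the $b$-path with weight $1-k_i$.

We have $e^{A+B_cK_c}=\mathbb E(\Pi+B_cK_c/\Lambda)^{\mathcal N}$, where $\mathcal N$ is Poisson with mean $\Lambda$. By Chebyshev's inequality,

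$$
p:=\mathbb P(|\mathcal N-\Lambda|\ge\ell/2)\le4\Lambda/\ell^2=1/100.
$$

Mass starting at $s_o$ reaches position $l$ of the two paths after $o\ell+l$ steps. It ends in the window $I_o$ exactly when $|\mathcal N-\Lambda|<\ell/2$.

The range of $J$ lies in the span of the heads. The nonzero eigenvalues of $Je^{A+B_cK_c}$ are thus those of its restriction $3H$ to that span. For an occurrence $o$ of the variable $i$, put $f_o=1-k_i$ if it is unnegated and $f_o=k_i$ otherwise. Then $H=H_0+H_1$ with $H_0,H_1\ge0$ and

$$
H_0e_o=(1-p)f_oe_{o^\star},\qquad\|H_1\|_1\le p,\qquad\|H\|_1\le1.
$$

Suppose that the formula is satisfiable, and let $k$ be a satisfying assignment. Every clause has an occurrence with $f_o=0$, so $H_0^3=0$. Hence $\|H^3\|_1\le3p$ and $\rho(3H)^3\le81p<1$.

Suppose that it is unsatisfiable. For any $k$ with entries in $[0,1]$, rounding at $1/2$ gives an assignment that violates some clause. All three occurrences of this clause have $f_o\ge1/2$. Hence $\rho(3H)\ge3(1-p)/2>1$.

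It remains to show that a timer-dependent gain always works. The intervals $\{\tau:|\Lambda\tau-o\ell-1|\le\ell/4\}$ are disjoint. Choose continuous functions $k_i(\tau)\in[0,1]$ such that $f_o(\tau)=0$ on the $o$-th interval.

The transition matrix is the expected ordered product of the matrices $\Pi+B_cK_c(\tau)/\Lambda$ at the arrivals of a Poisson process of rate $\Lambda$. Mass from $s_o$ leaves its variable at arrival number $o\ell+1$. By Chebyshev's inequality, this arrival misses the $o$-th interval with probability at most $16\Lambda/\ell^2=1/25$. The mass returns to a head only if this happens or if it ends outside $I_o$. Thus $\|3H\|_1\le3(1/25+1/100)<1$.

**Proof of (b).** Let $n_0$ be the order of the plant above. Take the direct sum of $r+1$ copies, each with its own input, where $r=(2n_0)^{\lceil1/\epsilon\rceil}$. Its order $n$ satisfies $n^{1-\epsilon}\le r$. If the formula is satisfiable, a block-diagonal constant gain works.

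Conversely, suppose that a positive stabilizing controller of order at most $r$ exists. Let $\mathcal V_j$ be the span of the undisturbed closed-loop states reached from $x_K(0)=0$ and from nonnegative $x(0)$ supported in copy $j$.

On these trajectories, every other copy $j'$ stays at zero. Indeed, its state is nonnegative and starts at zero, and $\mathbf 1^TB_c=0$ gives $\frac d{dt}\mathbf 1^Tx^{j'}\le\Lambda\mathbf 1^Tx^{j'}$. Its input then vanishes too. Hence the states and inputs of all other copies vanish on $\mathcal V_j$.

Suppose that every $\mathcal V_j$ contained a vector $(0,x_K)$ with nonzero $j$-th input. Then $C_Kx_K$ would be a nonzero multiple of $e_j$, and $C_K$ would have rank $r+1$. This is impossible.

For some $j$, the $j$-th input on $\mathcal V_j$ is therefore a fixed linear function of $x^j$. This constant gain keeps copy $j$ nonnegative and drives it to zero from every nonnegative initial state. By the proof of (a), the formula is satisfiable. ∎

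By Theorem 3.1, every plant in this reduction has a positive stabilizing timer-independent controller of some order. The hardness comes from the restriction on the order.

## 5 Non-positive systems and switched systems

### 5.1 General linear impulsive systems

**Corollary 5.1.** Let $A$ and $J$ be arbitrary real matrices. Suppose that a causal controller gives $\|x(t)\|\le Me^{-\alpha t}\|x(0)\|$ for all initial states and all synchronized sequences, without disturbances. Then, for each $\beta\in[0,\alpha)$, some timer-independent controller is stabilizing with a rate greater than $\beta$.

*Proof.* Write $A=A_1-A_2$ and $J=J_1-J_2$ with nonnegative matrices. Consider the positive plant

$$
\begin{aligned}
\dot p&=A_1p+A_2q+B_cu_c+u_c', & p^+&=J_1p+J_2q+B_du_d+u_d',\\
\dot q&=A_2p+A_1q+u_c', & q^+&=J_2p+J_1q+u_d',
\end{aligned}
$$

with additional inputs $u_c',u_d'\in\mathbb R^n$. The difference $x=p-q$ obeys the original equations.

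Given a closed-loop trajectory from $x(0)=\pm e_i$, put $p=\max(x,0)$ and $q=\max(-x,0)$. These functions are locally Lipschitz between impulses, so the equations for $q$ define causal, locally bounded inputs $u_c',u_d'$. Thus the doubled plant satisfies Theorem 3.1(a).

Take the controller given by Theorem 3.1(b), add $q$ to its state, and substitute $p=x+q$. The result has the form (2) for the original plant, and it produces the same closed loop in different coordinates. ∎

### 5.2 Switched systems

Let the plant have finitely many modes. At each $t_k$ it makes a transition $(i,j)$ from a given set, in which every mode has a successor. The initial mode is arbitrary. The continuous-time matrices in (1) and (2) may depend on the current mode, and the discrete-time matrices on the transition. The controller observes both, and its order may depend on the mode. Ordinary switched systems correspond to $J=I$ with no discrete inputs or outputs.

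The programs are modified as follows.

- There is a root $c_i$ for each mode and a root $d_{ij}$ for each transition. Their modes are $i$ and $j$, respectively.
- The letter $1$ is replaced by letters $1_j$, which change the mode of a word to $j$. The letter $0$ keeps the mode.
- A word $v$ of mode $i$ has one variable $V_{v,j}$ and one residual $Q_{v,j}$ for each transition $(i,j)$.
- In mode $i$, the vectors $\omega$ and $\eta$ are indexed by the words of mode $i$, and (6), (8) and (10) use the root $c_i$. At a transition $(i,j)$, they use the letter $1_j$ and the root $d_{ij}$.

Lists now record modes as well as dwell-times, and there is one response for each root.

**Theorem 5.2.** With these definitions, Theorems 3.1 and 3.2 and Corollaries 3.3 and 5.1 hold for switched systems. The change of coordinates in Theorem 3.2 depends on the mode.

*Proof.* In Proposition 2.3, the closed-loop identities hold for each mode and each transition. Every letter increases the length of a word by one, so the same vector $\lambda$ bounds $\omega$ and $\psi$. The comparison argument is unchanged.

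In Proposition 2.5, Lemma 2.4 is applied only between consecutive impulses, where the mode is fixed. Choosing one net for each list and each next mode still gives a finite tree. For a fixed switching signal, (12) holds with the actual transitions inserted in $v(s)$. Steps 3 and 4 then apply with constants maximized over the finitely many modes.

The four results follow from these propositions as before. In Theorem 3.1 and Corollary 3.3, the synchronized response starting in mode $j$ is used for every root $d_{ij}$. In Theorem 3.2, the response for $d_{ij}$ starts from $(I,H_{K,ij})$. In Corollary 5.1, every mode and transition is doubled. ∎

## 6 Conclusion

For plants with constant matrices and a positive lower bound on the dwell-times, the timer-independent design problem of [8] has two answers. With constant gains, it is strongly NP-hard. With dynamic controllers of free order, it is convex and loses no stabilizability or supremal decay rate relative to arbitrary causal controllers. In the absence of control feedthrough, the optimal hybrid gain is then characterized by linear programs. A timer can still improve the rejection of disturbances that enter during the flow.

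The results do not cover control feedthrough, output feedback or arbitrarily short dwell-times. It also remains to determine the smallest order needed to come within a given tolerance of the optimal gain.
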